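# A pairwise criterion for importance sampling in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a geometric criterion for the applicability of a mixture importance sampling density in high dimensions. The uncertain parameters are standard Gaussian and the failure probability is bounded away from zero. For kernels with identity covariance, the criterion is the weighted sum of $\exp(a\langle\theta_i,\theta_j\rangle)$ over pairs of centers, after a penalized removal of weight. Boundedness of this quantity at $a=1$ is sufficient for applicability, and boundedness at every $a<1/2$ is necessary. Neither constant can be improved. The largest factor by which the centers can be dilated is therefore determined within $\sqrt2$, whatever their number, norms and arrangement. The necessary condition extends to all kernels obeying a common logarithmic Sobolev inequality. As an application, identity-covariance kernels centered at $m$ random failure samples in dimension $n$ are inapplicable for every choice of weights if $m^{1/n}=o(n^{1/4})$, and this order is sharp for a half-space. The same inequalities show that the second moment method locates the detection threshold of any finite family of Gaussian shifts within a factor $\sqrt2$.

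*Keywords:* Importance sampling; Design points; Gaussian mixture; Reverse hypercontractivity; Second moment method

## 1. Introduction

Let $q$ be the standard Gaussian probability density function (PDF) on $\mathbb R^n$ and let $F$ be a failure region. Importance sampling estimates $P(F)$ by averaging $\mathbb I_F R$ over samples from an importance sampling density (ISD) $f$, where $R=q/f$. In reliability analysis the ISD is usually a mixture

$$f=\sum_{i=1}^m w_if_i ,\tag{1}$$

whose kernels $f_i$ are centered at design points or at random pre-samples from the failure region [1–3].

Au and Beck [1] asked when the coefficient of variation (c.o.v.) of the estimator stays bounded as $n\to\infty$. They answered this for a single Gaussian kernel, under restrictions on its covariance. For identity-covariance kernels at several points $\theta_i$, they gave the sufficient condition that $\sum_iw_i\|\theta_i\|^2$ be bounded. They left open whether interaction among the kernels can rescue an ISD whose centers are far from the origin. As a heuristic they examined the moments of $1/R$, the first of which is

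$$\mathrm E_f[1/R]=\sum_{i,j}w_iw_j\exp\langle\theta_i,\theta_j\rangle .\tag{2}$$

Later work explained the difficulty geometrically [4] and related the required sample size to relative entropy [5]. Lee and Ma [6] obtained dimension-free comparisons of the $\chi^2$ and Hellinger divergences for Gaussian location mixtures, with constants depending on a bound for the centers. Unbounded centers are the case of interest here.

The sum (2) is also the basis of the second moment method in signal detection [7,8] and in Gaussian multiplicative chaos [9]. Its boundedness shows that $f$ and $q$ are not asymptotically singular. Its divergence, however, may come from events of negligible probability. In several particular models the threshold given by (2) is known to miss the true one by about $\sqrt2$ [9,10]. For a general Gaussian field, the closest converse known to us is due to Shamov [11]. He showed that absolute continuity forces polynomial moments of $\langle\theta_i,\theta_j\rangle$ after a change of weights. To our recollection, he also conjectured the exponential moment obtained in Proposition 5.

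The main contribution of this paper is a converse with the optimal constant, valid for every mixture of identity-covariance kernels and extending to a much wider class. The proof rests on Borell's reverse hypercontractivity [12]. That tool has previously been used for converse results in information theory by Liu, van Handel and Verdú [13]. The sufficiency half of the criterion is a short consequence of a theorem of Chen [14].

Sections 2–4 introduce the setting and the pair energy. Section 5 states the criterion and its consequences, and Section 6 discusses diagnosis. Section 7 shows that the constants are optimal. The longer proofs are in the Appendix.

## 2. Setting and meaning of applicability

All quantities may depend on $n$. Write $L=f/q$, assume $F\subset\{f>0\}$, and let $\Phi$ be the standard Gaussian distribution function. The unit c.o.v. of the estimator and, when $f>0$ everywhere, that of the quotient $R$ are given by

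$$1+\Delta_{IS}^2=\frac{\mathrm E_f[\mathbb I_FR^2]}{P(F)^2},\qquad 1+\Delta_R^2=\mathrm E_q[1/L].$$

Hence $1+\Delta_{IS}^2\le(1+\Delta_R^2)/P(F)^2$. The following conventions are adapted from [1].

**Postulate 1.** There is $p_0>0$ such that $P(F)\ge p_0$ for all $n$.

**Definition 1.** A sequence of ISDs is *applicable* if $\Delta_{IS}$ is bounded as $n\to\infty$.

The postulate is used only in statements about limits. The inequalities below hold for every $n$ and every $P(F)>0$.

**Definition 2.** A kernel $g$ has *width at most $s$* if, for all smooth bounded $u$,

$$\mathrm{Ent}_g(u^2):=\mathrm E_g[u^2\log u^2]-\mathrm E_g[u^2]\log \mathrm E_g[u^2]\le 2s^2\,\mathrm E_g\|\nabla u\|^2 .$$

A *unit kernel* is a Gaussian PDF with identity covariance.

A Gaussian PDF with covariance $C\preceq s^2I$ has width at most $s$. So does any density obtained as the image of $q$ under an $s$-Lipschitz map. The restriction of $q$ to a convex set has width at most $1$ [15]. This includes the half-space kernels used for first-excursion problems in [3].

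## 3. Concept of pair energy

For $0<a\le1$, the *contraction* $g^{(a)}$ of a PDF $g$ is the law of $\sqrt a\,Y+\sqrt{1-a}\,Z$, where $Y\sim g$ and $Z\sim q$ are independent. Contracting a unit kernel simply moves its center from $\theta_i$ to $\sqrt a\,\theta_i$. Define

$$K_a(i,j)=\int \frac{f_i^{(a)}f_j^{(a)}}{q}\,\mathrm d\theta .$$

For unit kernels,

$$K_a(i,j)=\exp\big(a\langle\theta_i,\theta_j\rangle\big).$$

For a nonnegative vector $\nu$, put $|\nu|=\sum_i\nu_i$ and $L_\nu^{(a)}=\sum_i\nu_if_i^{(a)}/q$. Then

$$\mathrm E_qL_\nu^{(a)}=|\nu|,\qquad \mathrm E_q\big[(L_\nu^{(a)})^2\big]=\sum_{i,j}\nu_i\nu_jK_a(i,j).$$

The *pair energy* of the ISD, and its weight-free version, are

$$S(a)=\inf_{0\le\nu\le w,\ \nu\ne0}\ \frac{\sum_{i,j}\nu_i\nu_jK_a(i,j)}{|\nu|^3},\qquad S_0(a)=\inf_{v\ge0,\ |v|=1}\ \sum_{i,j}v_iv_jK_a(i,j).\tag{3}$$

Since $|\nu|\le1$, we have $S_0(a)\le S(a)$. Boundedness of $S(a)$ means that the normalized pair sum is bounded on some part of the mixture whose total weight does not vanish.

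## 4. The basic difficulty

The sum (2) can diverge for an applicable ISD for two reasons. First, a few remote kernels may dominate it while the others do all the sampling that matters. The infimum in (3) removes this effect.

Second, (2) gives great weight to rare points at which $f$ is much larger than $q$, although such points are harmless for importance sampling. This can happen when all kernels play identical roles, as in Example 1, and then no removal of weight helps.

The question is how large the second effect can be. For unit kernels, it turns out that it can always be removed by contracting the centers by any fixed factor below $1/\sqrt2$.

## 5. Analysis of applicability in high dimensions

### 5.1. A moment inequality for mixtures

For $k>1$ and $0<a<1$, define

$$\varepsilon_k=1-\frac{k\,a s^2}{as^2+1-a}.$$

This is positive exactly when $a<1/(1+(k-1)s^2)$. For $s=1$ it equals $1-ka$.

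**Proposition 1.** *Let every kernel have width at most $s$, let $0<\varepsilon\le\varepsilon_k$, and put $c_i=(\mathrm E_{f_i}[R^\varepsilon])^{1/\varepsilon}$. If $0\le\nu_i\le w_ic_i$ for all $i$, then*

$$\mathrm E_q\big[(L_\nu^{(a)})^k\big]\le|\nu| .\tag{4}$$

The proof is in Appendix A.1. The number $c_i$ is a typical value of $R$ on samples from the $i$-th kernel. Thus a low-order moment of $R$, which is insensitive to rare events, controls a high moment of the contracted mixture. Equality holds for a single unit kernel with $s=1$, $\varepsilon=\varepsilon_k$ and $\nu_1=c_1$.

To connect (4) with the estimator, write $\|R\|_\varepsilon=(\mathrm E_f[R^\varepsilon])^{1/\varepsilon}$. The variable $W=\mathbb I_FR/P(F)$ has mean $1$ under $f$. Hölder's inequality gives $1\le \mathrm E_f[W^\varepsilon]\,(\mathrm E_f[W^2])^{1-\varepsilon}$, and hence

$$\|R\|_\varepsilon\ \ge\ P(F)\,(1+\Delta_{IS}^2)^{-(1-\varepsilon)/\varepsilon}.\tag{5}$$

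We shall also use

$$\sum_iw_ic_i\ge\|R\|_\varepsilon,\qquad \sum_iw_i\min(1,c_i)\ge\tfrac12\|R\|_\varepsilon\quad\text{if }\varepsilon\le\tfrac12 .\tag{6}$$

Both follow from $\|R\|_\varepsilon=(\sum_iw_ic_i^\varepsilon)^{1/\varepsilon}$. The first is Jensen's inequality. For the second, note that $\sum_iw_ic_i\le\mathrm E_fR\le1$ and $c_i=\min(1,c_i)\max(1,c_i)$. The Cauchy–Schwarz inequality then gives

$$\|R\|_\varepsilon\le\Big(\sum_iw_i\sqrt{c_i}\Big)^2\le2\sum_iw_i\min(1,c_i).$$

### 5.2. ISDs centered at arbitrarily many points

**Proposition 2.** *Let $f$ be the mixture (1).*

1. *Suppose every kernel has width at most $s$, and let $0<a<1/(1+s^2)$. For $0<\varepsilon\le\varepsilon_2$,*
$$S_0(a)\le\frac1{\|R\|_\varepsilon}\le\frac{(1+\Delta_{IS}^2)^{(1-\varepsilon)/\varepsilon}}{P(F)} .\tag{7}$$
*If also $\varepsilon\le1/2$, then*
$$S(a)\le\frac{4\,(1+\Delta_{IS}^2)^{2(1-\varepsilon)/\varepsilon}}{P(F)^2}.\tag{8}$$
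2. *If every kernel is Gaussian with covariance $C_i\succeq I$, then $1+\Delta_R^2\le S(1)$.*
3. *For arbitrary kernels and $0<a\le1$, the contracted ISD $f^{(a/4)}$ satisfies $1+\Delta_R^2\le S(a)$.*

**Proof.** For part 1, take $k=2$ in (4). With $\nu_i=w_ic_i$ and $v=\nu/|\nu|$, we get $S_0(a)\le1/|\nu|$. With $\nu_i=w_i\min(1,c_i)$, we get $S(a)\le1/|\nu|^2$. Now apply (6) and (5). Parts 2 and 3 are proved in Appendix A.2. □

**Corollary 1.** *Under Postulate 1, for mixtures of unit kernels,*

$$S(1)\text{ bounded}\ \Longrightarrow\ \text{applicable}\ \Longrightarrow\ S(a)\text{ bounded for every fixed }a<\tfrac12 .$$

*The constants $1$ and $1/2$ cannot be improved.*

The last assertion is proved in Section 7. To express the result as a threshold, multiply all centers by $t>0$. Let $t_*$ be the supremum of the $t$ for which the resulting ISD is applicable, and let $a_*$ be the supremum of the $a$ for which $S(a)$ is bounded. Here the formula $K_a=\exp(a\langle\theta_i,\theta_j\rangle)$ is used for all $a>0$, and the supremum of an empty set is $0$. Then

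$$\sqrt{a_*}\ \le\ t_*\ \le\ \sqrt{2a_*}.$$

Now suppose only that the kernels have uniformly bounded width. Contraction preserves this property, so parts 1 and 3 give an equivalence. Some fixed contraction of the ISD is applicable if and only if $S(a)$ is bounded for some fixed $a>0$.

The heuristic in [1] assumes that $R$ has bounded variability exactly when $1/R$ does. Let $\Delta_{1/R}$ be the c.o.v. of $1/R$ under $f$, so that $1+\Delta_{1/R}^2=\mathrm E_q[L^3]/(\mathrm E_q[L^2])^2$. One direction of the assumption is true. The other is false, by Example 1, but becomes true after contraction and removal of weight.

**Proposition 3.** *For unit kernels, $1+\Delta_R^2\le\mathrm E_q[L^2]\le1+\Delta_{1/R}^2$. Conversely, suppose that Postulate 1 holds and the ISD is applicable, and fix $k>1$ and $a<1/k$. Then there is $\nu\le w$, with $|\nu|$ bounded away from zero, such that $\mathrm E_q[(L^{(a)}_\nu/|\nu|)^k]$ is bounded. In particular, if $a<1/3$, the ISD with centers $\sqrt a\,\theta_i$ and suitable weights $\nu_i/|\nu|$ has bounded $\Delta_{1/R}$.*

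**Proof.** The first assertion is proved in Appendix A.2. For the converse take $\varepsilon=\min(1/2,1-ka)$ and $\nu_i=w_i\min(1,c_i)$. By (5) and (6), $|\nu|$ is bounded below. By (4), the moment is at most $|\nu|^{1-k}$. The last assertion is the case $k=3$. □

### 5.3. ISDs centered at random pre-samples

Let each of $\hat\Theta_1,\dots,\hat\Theta_m$ have law $q(\cdot\mid F)$. They may be dependent, and the weights may depend on all of them in any way.

**Proposition 4.** *Assume Postulate 1.*

1. *For unit kernels centered at the pre-samples, if $m^{1/n}/n^{1/4}\to0$, then $\inf_w\Delta_{IS}\to\infty$ in probability.*
2. *Let $F$ be a half-space at fixed distance $\beta\ge0$ from the origin, and let the pre-samples be independent. If $m^{1/n}\ge c\,n^{1/4}$ for a fixed $c>0$, then there are weights for which the unit-kernel ISD has $\Delta_R$ bounded in probability.*
3. *For arbitrary kernels with means $\hat\Theta_i$ and uniformly bounded width, if $\log m=o(n)$, then $\inf_w\Delta_{IS}\to\infty$ in probability.*

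The proof is in Appendix A.3. Interaction among unit kernels can therefore rescue an ISD built from pre-samples, but only when there are at least $n^{(1/4-o(1))n}$ of them.

### 5.4. Infinitely many uncertain parameters

When a white noise excitation is represented by more and more terms, the centers may be truncations of a fixed random sequence with law $\mu$ on $\mathbb R^{\mathbb N}$. Write $\langle\cdot,\cdot\rangle_n$ for the scalar product of the first $n$ coordinates. Under absolute continuity, the endpoint $a=1/k$ is attained.

**Proposition 5.** *Let $\Theta\sim\mu$ be independent of a standard Gaussian sequence $Z$. Suppose the law of $\Theta+Z$ is absolutely continuous with respect to that of $Z$. Then for every $k>1$ there is a probability measure $\mu'$, equivalent to $\mu$, such that*

$$\sup_n\mathrm E\Big[\Big(\int \exp\Big(\frac{\langle\theta,Z\rangle_n}{\sqrt k}-\frac{\langle\theta,\theta\rangle_n}{2k}\Big)\mu'(\mathrm d\theta)\Big)^k\Big]<\infty .$$

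*For $k=2$ this reads*

$$\sup_n\iint\exp\big(\tfrac12\langle\theta,\theta'\rangle_n\big)\,\mu'(\mathrm d\theta)\,\mu'(\mathrm d\theta')<\infty .$$

The proof is in Appendix A.4. The hypothesis is Shamov's characterization of subcritical multiplicative chaos [11]. No assumption is made on the form of the covariance. For logarithmically correlated fields, the exponents agree with those found by Kahane [9].

## 6. Diagnosis from the design points

The matrix $K_a$ is positive semidefinite, so $S_0(a)$ is the value of a convex quadratic program. The same is true of $S(a)$ once $|\nu|$ is fixed. Neither computation requires simulation or system analysis.

For unit kernels, (7) with $a=1/4$ and $\varepsilon=1/2$ shows that every choice of weights satisfies

$$1+\Delta_{IS}^2\ \ge\ P(F)\,S_0(1/4).\tag{9}$$

On the other hand, the weights that minimize the pair sum at $a=1$ achieve $1+\Delta_R^2\le S_0(1)$. The first bound can thus reject a set of design points outright, and the second supplies weights with a guarantee.

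These quantities also govern signal detection. Consider testing $N(0,I)$ against the family $N(\theta_i,I)$, $i=1,\dots,m$. Let $r_*$ be the least possible sum of the type I error and the worst type II error.

**Corollary 2.** *For every finite family and every $0<a<1/2$,*

$$\frac1{2S_0(1)}\le r_*\le S_0(a)^{-(1-2a)} .$$

**Proof.** By the minimax theorem, $r_*=\max_w\int\min(q,f)$ [16]. Take $\varepsilon=1-2a$. Then $\int\min(q,f)\le\int q^\varepsilon f^{1-\varepsilon}=\|R\|_\varepsilon^\varepsilon$, and (7) gives the upper bound. The lower bound is the classical one:

$$2\int\min(q,f)\ge(\mathrm E_q\sqrt L)^2\ge1/\mathrm E_q[L^2].\qquad\square$$

Hence, whenever the best second moment bound diverges along a sequence of problems, multiplying the signals by any fixed factor above $\sqrt2$ makes $r_*$ tend to zero.

## 7. Illustrative examples

### 7.1. Example 1: the necessary condition is sharp

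Fix $s\ge1$, and put $d=s^2-1$ and $b=\sqrt{2\log n}$. Let $e_1,\dots,e_n$ be the coordinate vectors, and take equal weights on the kernels $N(be_i,\ I+d\,e_ie_i^T)$. These have width at most $s$. At a point $x$,

$$L(x)=\frac1n\sum_{i=1}^n\ell(x_i),\qquad \ell(z)=\frac1s\exp\Big(\frac{z^2}2-\frac{(z-b)^2}{2s^2}\Big).$$

Let $U\le L$ be the same sum restricted to the terms with $|x_i|\le b$. Each retained term satisfies $\ell(x_i)/n\le1$. Thus $\mathrm{Var}_qU\le\mathrm E_qU$ and $\mathrm E_q[U^2]\le2$. Also $\mathrm E_qU=\tfrac12-\Phi(-2b/s)\to\tfrac12$.

By Hölder's inequality, $(\mathrm E_q\sqrt L)^2\ge(\mathrm E_qU)^3/2$. The second inequality in (A.4) now shows that $\Delta_R$ is bounded. The ISD is applicable to every $F$ satisfying Postulate 1, although $\sum_iw_i\|\theta_i\|^2=2\log n$ diverges.

If $ad<1$, direct integration gives

$$K_a(i,i)=(1-a^2d^2)^{-1/2}\exp\frac{ab^2}{1-ad},$$

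and otherwise $K_a(i,i)=\infty$. Keeping only diagonal terms gives $S_0(a)\ge K_a(1,1)/n$, which diverges whenever $a>1/(1+s^2)$. The constant in part 1 of Proposition 2 is therefore optimal for every $s\ge1$.

For $s=1$ we have $\mathrm E_q[L^2]\ge n$, so $\Delta_{1/R}\to\infty$. Moreover, every probability vector $v$ satisfies

$$\mathrm E_q[(L_v^{(a)})^k]\ge\sum_iv_i^k\,e^{k(k-1)ab^2/2}\ge n^{(k-1)(ka-1)} .$$

The constant $1/k$ in Proposition 3 is therefore optimal as well.

### 7.2. Example 2: the sufficient condition is sharp

Fix $0<a<1$. Define $b>0$ by $n=e^{(6-a)b^2}$, and put $\eta=e^{-3b^2}$. Place unit kernels at the points of $\{0,b\}^n$, weighted so that the coordinates of the center equal $b$ independently with probability $\eta$. Then

$$S(a)\le\big(1+\eta^2(e^{ab^2}-1)\big)^n\le e .$$

Under $q$, $L$ is a product of $n$ independent copies of $1+V$, where $V=\eta(e^{bZ-b^2/2}-1)$ and $Z$ is a standard Gaussian variable. We have

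$$\mathrm EV=0,\qquad \mathrm EV^2=\eta^2(e^{b^2}-1),\qquad \mathrm EV^3\le\eta^3e^{3b^2}=\eta^2 .$$

Since $\sqrt{1+v}\le1+v/2-v^2/8+v^3/16$ for $v\ge-1$,

$$\mathrm E_q\sqrt L\le\exp\Big(-\frac{n\eta^2}8\big(e^{b^2}-\tfrac32\big)\Big)\to0,$$

because $n\eta^2e^{b^2}=e^{(1-a)b^2}\to\infty$. Now $\|R\|_{1/2}=(\mathrm E_q\sqrt L)^2$, so (5) gives $\Delta_{IS}\to\infty$ for every $F$ satisfying Postulate 1. Boundedness of $S(a)$ at a fixed $a<1$ is therefore not sufficient.

## 8. Conclusions

For standard Gaussian parameters and non-vanishing failure probabilities, the scalar products between pairs of centers decide the applicability of a mixture of unit kernels, up to a factor $\sqrt2$ in scale. Both ends of this range occur, so the gap cannot be closed by adjusting the constant in the pair energy. For general kernels of bounded width, the necessary condition holds with $1/(1+s^2)$ in place of $1/2$. Sufficiency has been shown for Gaussian kernels with covariance at least the identity, and for other kernels only after contraction.

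As in [1], applicability does not imply efficiency. Inequality (9) limits the efficiency attainable from a given set of design points, but an upper bound that improves on standard Monte Carlo needs information about the failure region itself.

## Appendix

Throughout, $k'=k/(k-1)$. For a Borel function $G\ge0$ and $Z\sim q$, put

$$T_aG(y)=\mathrm E\,G(\sqrt a\,y+\sqrt{1-a}\,Z).$$

This operator is self-adjoint with respect to $q$, and $\mathrm E_qT_aG=\mathrm E_qG$.

### A.1. Proof of Proposition 1

The following lemma is Borell's inequality [12] when $g=q$. Its proof is the usual differentiation argument of Gross [17], applied along the heat flow.

**Lemma 1.** *If $g$ has width at most $s$ and $\varepsilon=\varepsilon_k>0$, then for every Borel $G\ge0$,*

$$\Big(\mathrm E_{g^{(a)}}\big[G^{1/k'}\big]\Big)^{k'}\le\Big(\mathrm E_g\big[(T_aG)^{-\varepsilon/(1-\varepsilon)}\big]\Big)^{-(1-\varepsilon)/\varepsilon}.\tag{A.1}$$

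**Proof.** Suppose first that $G$ is smooth, has bounded derivatives, and lies between positive constants. Let $Y\sim g$, let $B_t$ be an independent Brownian motion, and for $0\le t\le1-a$ put

$$X_t=\sqrt a\,Y+B_t,\qquad G_t(x)=\mathrm E\,G(x+\sqrt{1-a-t}\,Z).$$

By tensorization of the logarithmic Sobolev inequality [15], the law of $X_t$ has width at most $\sqrt{\sigma_t}$, where $\sigma_t=as^2+t$.

Evaluate all functions at $X_t$, and define

$$N(t,u)=\frac1u\log\mathrm E[G_t^u],\qquad J(t,u)=\frac{\mathrm E[G_t^{u-2}\|\nabla G_t\|^2]}{\mathrm E[G_t^u]} .$$

The function $N$ extends smoothly across $u=0$. Since $G_t(X_t)$ is a martingale, Itô's formula gives

$$\partial_tN=-\tfrac12(1-u)J .$$

Definition 2, applied to $G_t^{u/2}$, gives

$$\partial_uN=\frac{\mathrm{Ent}(G_t^u)}{u^2\,\mathrm E[G_t^u]}\le\tfrac12\sigma_tJ .$$

Both relations hold at $u=0$ by continuity.

Choose $u(t)=1-\sigma_{1-a}/(k\sigma_t)$. Then $u'=(1-u)/\sigma_t>0$, so $N(t,u(t))$ is nonincreasing. Its endpoint exponents are $u(1-a)=1/k'$ and $u(0)=-\varepsilon/(1-\varepsilon)$. Comparing the endpoints gives (A.1).

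Bounded almost-everywhere approximation extends the inequality to Borel functions lying between positive constants. Monotone convergence then removes both bounds. □

To prove Proposition 1, we may take $\varepsilon=\varepsilon_k$, because $c_i$ is nondecreasing in $\varepsilon$. Let $h\ge0$ be bounded and not almost everywhere zero, and put $\psi=T_a(h^{k'})$. Hölder's inequality gives

$$\mathrm E_{f_i}[R^\varepsilon]=\mathrm E_{f_i}\big[(R\psi)^\varepsilon\psi^{-\varepsilon}\big]\le\big(\mathrm E_{f_i}[R\psi]\big)^\varepsilon\big(\mathrm E_{f_i}[\psi^{-\varepsilon/(1-\varepsilon)}]\big)^{1-\varepsilon}.$$

Combining this with (A.1) for $G=h^{k'}$, we obtain

$$c_i\big(\mathrm E_{f_i^{(a)}}h\big)^{k'}\le\mathrm E_{f_i}[R\psi].$$

Multiply by $w_i$ and sum over $i$. The mixture now cancels the denominator of $R$:

$$\sum_iw_ic_i\big(\mathrm E_{f_i^{(a)}}h\big)^{k'}\le\mathrm E_f[R\psi]\le\mathrm E_q\psi=\mathrm E_q[h^{k'}].\tag{A.2}$$

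If $\nu_i\le w_ic_i$, another application of Hölder's inequality yields

$$\mathrm E_q[L_\nu^{(a)}h]=\sum_i\nu_i\,\mathrm E_{f_i^{(a)}}h\le|\nu|^{1/k}\big(\mathrm E_q[h^{k'}]\big)^{1/k'}.\tag{A.3}$$

Take $h=\min(L_\nu^{(a)},M)^{k-1}$. This gives $\mathrm E_q[\min(L_\nu^{(a)},M)^k]\le|\nu|$. Letting $M\to\infty$ proves (4). □

### A.2. Sufficiency

Chen [14, Theorem 1] proved the following. If $H$ is convex on $\mathbb R^n$ and $\mathrm E_qe^{\lambda H}<\infty$ for all $\lambda>0$, then

$$\Lambda(\lambda)=\lambda^{-1}\log\mathrm E_qe^{\lambda H},\qquad \Lambda(0)=\mathrm E_qH,$$

is convex on $\mathbb R$. Apply this at the triples $(-1,1,2)$ and $(-1,\frac12,1)$. For a positive, $q$-integrable, log-convex function $G$, it gives

$$\mathrm E_q[1/G]\le\frac{\mathrm E_q[G^2]}{(\mathrm E_qG)^3},\qquad \mathrm E_q[1/G]\le\frac{(\mathrm E_qG)^3}{(\mathrm E_q\sqrt G)^8}.\tag{A.4}$$

The moment hypothesis is removed by approximating $\log G$ from below by an increasing sequence of Lipschitz convex functions.

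*Proposition 2, part 2.* If $C_i\succeq I$, then $f_i/q$ is log-convex. Sums of log-convex functions are log-convex, so $G=L_\nu^{(1)}$ is too. Since $L\ge G$, the first inequality in (A.4) gives the claim.

*Proposition 2, part 3.* Put $G=L_\nu^{(a)}$. Then $f^{(a/4)}/q\ge T_{1/4}G$. Apply Lemma 1 with $g=q$, $k=2$ and contraction parameter $1/4$, followed by Hölder's inequality:

$$\mathrm E_q[1/T_{1/4}G]\le(\mathrm E_q\sqrt G)^{-2}\le\mathrm E_q[G^2]/(\mathrm E_qG)^3 .$$

*Proposition 3, first assertion.* The left inequality is (A.4) with $G=L$. For $H=\log L$ we have $\Lambda(1)=0$, so convexity gives $\Lambda(3)\ge2\Lambda(2)$. This says $\mathrm E_q[L^3]\ge(\mathrm E_q[L^2])^3$, which is the right inequality. □

### A.3. Proof of Proposition 4

The Chernoff bound for $\chi_n^2$ gives, for $0<x<1$,

$$P\Big(\min_i\|\hat\Theta_i\|^2\le xn\Big)\le\frac m{p_0}\,(xe^{1-x})^{n/2}.\tag{A.5}$$

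*Part 1.* For a probability vector $v$ and an integer $l\ge1$,

$$\sum_{i,j}v_iv_j\langle\theta_i,\theta_j\rangle^l=\Big\|\sum_iv_i\theta_i^{\otimes l}\Big\|^2\ge0 .$$

For $l=2$ this is at least $(\sum_iv_i\|\theta_i\|^2)^2/n$. Expanding the exponential gives

$$S_0(1/4)\ge\min_i\|\hat\Theta_i\|^4/(32n).$$

Take $x=b/\sqrt n$ in (A.5), with $b$ fixed. The right side is at most $p_0^{-1}(m^{1/n}n^{-1/4}\sqrt{eb})^n$, which tends to zero. By (9), with probability tending to one, $1+\Delta_{IS}^2\ge p_0b^2/32$ for all weights simultaneously. Since $b$ is arbitrary, the claim follows.

*Part 2.* Rotate so that $F=\{x_1\ge\beta\}$, and put $b=9/c^2$. Call a pre-sample *good* if its first coordinate is at most $\beta+1$ and its remaining coordinates have squared norm at most $b\sqrt n$.

For $d\ge2$,

$$P(\chi_d^2\le y)\ge e^{-y/2}\frac{(y/2)^{d/2}}{\Gamma(d/2+1)}\ge e^{-y/2}(y/d)^{d/2}.$$

For large $n$, the expected number of good pre-samples is therefore at least $c_\beta e^{-b\sqrt n/2}3^n$, where $c_\beta>0$ depends only on $\beta$. With probability tending to one there are at least $2^n$ of them. Give equal weights to the first $2^n$.

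If the sequence of pre-samples is continued indefinitely, these points are independent and identically distributed. Their last $n-1$ coordinates are rotation invariant. A uniform unit vector $U$ in $\mathbb R^d$ satisfies $\mathrm Ee^{tU_1}\le e^{t^2/(2d)}$. The expectation of (2) is thus at most

$$e^{(\beta+1)^2}\big(2^{-n}e^{b\sqrt n}+e^{b^2}\big),$$

which is bounded. Markov's inequality and part 2 of Proposition 2 finish the proof.

*Part 3.* Fix $a<1/(1+s^2)$, where $s$ bounds the widths. By Jensen's inequality, $\log K_a(i,i)$ is at least the relative entropy $\int f_i^{(a)}\log(f_i^{(a)}/q)$. This is at least $a\|\hat\Theta_i\|^2/2$, half the squared norm of the mean of $f_i^{(a)}$.

By (A.5) with $x=1/2$, all pre-samples have squared norm above $n/2$ with probability tending to one. On that event, the diagonal terms give $S_0(a)\ge e^{an/4}/m\to\infty$. Now apply (7). □

### A.4. Proof of Proposition 5

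Put $a=1/k$. We use Borell's noise stability theorem [18] in the following form: among sets $A$ of given Gaussian measure, half-spaces maximize $\mathrm E_q\Psi(T_a\mathbb I_A)$ for every convex $\Psi$. Consequently, if $P(A)\ge\Phi(1)$, then

$$\mathrm E_q\big[(T_a\mathbb I_A)^{-(k-1)}\big]\le\int\Phi\Big(\frac{1-\sqrt a\,z}{\sqrt{1-a}}\Big)^{-(k-1)}\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,\mathrm dz=:D^k .\tag{A.6}$$

Because $k-1=(1-a)/a$, the integrand is $O(z^{k-1}e^{-z/\sqrt a})$ as $z\to\infty$. Thus $D$ is finite and depends only on $k$.

Let $L_n$ be the likelihood ratio of the first $n$ coordinates of $\Theta+Z$ with respect to $q$. The sequence $L_n(Z)$ is a nonnegative martingale, so it is almost surely bounded. By absolute continuity, $L_n(\Theta+Z)$ is almost surely bounded too. Hence the sets

$$I_M=\Big\{\theta:\ P\big(\sup_nL_n(\theta+Z)\le M\big)\ge\Phi(1)\Big\},\qquad M=1,2,\dots,$$

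increase to a set of full $\mu$-measure.

Fix $n$ and work in the first $n$ coordinates. Let $h\ge0$ be bounded and put $\psi=T_a(h^{k'})$. For $\theta\in I_M$, let $A=\{z:L_n(\theta+z)\le M\}$, so that $P(A)\ge\Phi(1)$. Hölder's inequality, (A.6) and self-adjointness give

$$\begin{aligned}\big(\mathrm E\,h(\sqrt a\,\theta+Z)\big)^{k'}&\le D^{k'}\,\mathrm E\big[h(\sqrt a\,\theta+Z)^{k'}\,T_a\mathbb I_A(Z)\big]\\&=D^{k'}\,\mathrm E\big[\psi(\theta+Z)\,\mathbb I\{L_n(\theta+Z)\le M\}\big].\end{aligned}$$

Integrate over $I_M$ with respect to $\mu$. The right side integrates to at most

$$D^{k'}\,\mathrm E_q\big[\psi L_n\mathbb I\{L_n\le M\}\big]\le D^{k'}M\,\mathrm E_q[h^{k'}].$$

The duality argument in (A.3) now bounds the $L^k(q)$ norm of the contracted likelihood ratio of $\mu|_{I_M}$ by $DM^{1/k'}$, uniformly in $n$. Take $\mu'$ proportional to $\sum_M2^{-M}\mu|_{I_M}$. This measure is equivalent to $\mu$, and the triangle inequality gives the claim. □
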